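# Event-triggered neural network controllers with necessary and sufficient robust stability verifications under a hard IQC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete-time linear plant with an uncertainty described by one hard integral quadratic constraint (IQC). The plant is controlled by a deep neural network (DNN) through a dynamic event trigger. Ma, Hu, Yang and Wu (2025) gave sufficient linear matrix inequalities (LMIs) for the stability of this loop, together with an ellipsoid inside its region of attraction (RoA). We give a sequence of LMI conditions that is necessary and sufficient, for Lipschitz activations with one-sided derivatives at the equilibrium. Here stability means a finite local ℓ₂ gain, and attraction must persist under disturbances of sufficiently small energy. The certified sets exhaust this persistent RoA. The proof rests on a converse theorem: one regional dissipation inequality, with a constant IQC multiplier, is lossless for this nonlinear and discontinuous loop. In two explicit examples the persistent RoA has infinite volume, while the earlier criterion certifies nothing or at most a bounded interval.

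## 1 Introduction

A trained DNN can stand in for a control law that is expensive to evaluate, and an event trigger reduces how often the state must be sent to it. Both devices make the closed loop harder to verify. Existing tests replace the network, the trigger and the uncertainty by quadratic inequalities. When such a test fails, or returns a small region, one cannot tell whether the loop or the test is at fault. This paper develops a test that removes this ambiguity as its resolution increases.

### 1.1 Related Literature

Quadratic constraints on activations (Fazlyab, Morari, & Pappas, 2022), combined with IQCs, give ellipsoidal RoA estimates for time-triggered loops (Yin, Seiler, & Arcak, 2022). Recent refinements use richer multipliers (Vahedi Noori, Hu, Dullerud, & Seiler, 2026), polynomial constraints (Junnarkar, Seiler, & Arcak, 2026), or storage functions checked by a network verifier (Junnarkar, Sonmez, & Arcak, 2026). Triggers placed between the layers are treated by de Souza, Girard and Tarbouriech (2023) and in the preprint hal-04870932 (2025).

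The closest work is Ma, Hu, Yang and Wu (2025), whose model we adopt. Their Theorem 1 combines a dynamic trigger (Girard, 2015) with looped functions (Seuret, 2012; Wang et al., 2023). All of the criteria above are sufficient conditions.

Converse results are known in other settings. Looped functionals are lossless for linear sampled-data systems (Briat & Seuret, 2014). Korda (2022) obtains polynomial Lyapunov functions for time-triggered neural loops, assuming that a suitable C² Lyapunov function exists. Kellett and Teel (2004) treat asymptotically stable difference inclusions. Serry, Fitzsimmons and Liu (2026) characterize robust RoAs for continuous dynamics with a compact disturbance set. For IQCs, the S-procedure is lossless in global problems (Megretski & Treil, 1993; Petersen, Ugrinovskii, & Savkin, 2000). Reachable sets of linear systems can be described exactly by taking the running IQC sum as a state (Rousse, Garoche, & Henrion, 2019).

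These results do not cover the regional problem studied here. A hard IQC lets the uncertainty accumulate energy, wait arbitrarily long near the equilibrium, and then release it. Convergence is therefore not uniform in time, and appending the running sum to the state creates a half-line of equilibria. In addition, the trigger makes the loop discontinuous.

### 1.2 Technical Contributions

We assume a constant sampling interval, a trigger variable with positive decay rate, one hard IQC, and Lipschitz activations with one-sided derivatives at the equilibrium.

- Theorem 1 shows that three properties are equivalent for a compact set $K$. The first is that the IQC is regular, the local gain is finite, and $K$ lies in the persistent RoA. The second is a regional dissipation inequality. The third is the feasibility of finitely many LMIs, whose order does not depend on the number of neurons or on the sampling interval.
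- Corollary 1 shows that the certified sets exhaust the persistent RoA. It also describes this RoA through undisturbed trajectories and one scalar threshold.
- Theorem 2 shows that whenever the criterion of Ma et al. (2025) holds, with one misprint corrected, the new LMIs certify a strictly larger set. The examples show that the gain in volume can be unbounded.

Necessity refers to all trajectories allowed by the IQC, and to convergence that survives small disturbances. Example 3 shows that the second qualification cannot be removed.

### 1.3 Outline of This Paper

Section 2 sets up the problem. Section 3 states and proves the criterion. Section 4 compares it with the looped-function criterion, Section 5 gives examples, and Section 6 concludes.

### 1.4 Applicatory Notations

$|\cdot|$ is the Euclidean norm, $\|v\|_P^2=v^\top Pv$, $\mathrm{Col}$ stacks vectors, and $[y]_+=\max(y,0)$. Homogeneous means positively homogeneous. For a quadratic form $F$, we write $F\prec0$ if $F$ is negative definite. The letter $C$ denotes a positive constant that may change between occurrences.

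## 2 Problem Formulation

All signals are deviations from the equilibrium. The plant is

$$x(k+1)=A_\Gamma x+B_\Gamma u+F_\Gamma\omega,\qquad \nu=C_\Gamma x+D_\Gamma u+G_\Gamma\omega,\qquad \omega=\Theta(\nu),\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\omega\in\mathbb R^w$. A stable linear filter with state $\xi\in\mathbb R^\psi$, $\xi(0)=0$, maps $(\nu,\omega)$ to a signal $r$.

**Definition 1.** The causal operator $\Theta$ satisfies the *hard IQC* with symmetric matrix $M$ if, for every input,

$$\sum_{k=0}^{T}\|r(k)\|_M^2\ge0\qquad\text{for all }T\ge0.\tag{2}$$

Ma et al. (2025) allow weights $\rho^{-2k}$ with $0<\rho\le1$ in this sum. The weighted condition implies (2) by summation by parts, and their proof uses only (2).

With $\eta=\mathrm{Col}(x,\xi)$, the plant and the filter combine into

$$\eta(k+1)=A\eta+B_uu+B_\omega\omega,\qquad r=C_\eta\eta+D_uu+D_\omega\omega.\tag{3}$$

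We call the IQC *regular* if

$$D_\omega^\top MD_\omega\prec0.\tag{4}$$

Regularity is not a standing assumption. It follows from our LMIs and also from those of Ma et al.

The control input is $u=\pi(v)$, where $v$ is the most recently transmitted state and $\pi$ is a feed-forward DNN with $\pi(0)=0$.

**Assumption 1.** Each scalar activation is globally Lipschitz and has left and right derivatives at its equilibrium preactivation.

This covers ReLU, saturation, tanh and sigmoid, with or without biases. Let $L$ be a Lipschitz constant of $\pi$. Replacing each activation by its two one-sided tangents gives a Lipschitz map $\pi_0$ that is homogeneous of degree one. Induction over the layers gives

$$\varpi(\theta):=\sup_{0<|v|\le\theta}\frac{|\pi(v)-\pi_0(v)|}{|v|}\to0\qquad(\theta\downarrow0).\tag{5}$$

The robust RoA $\mathcal R_F^x$ of Ma et al. is the set of initial states $x_0$ from which $x(k)\to0$ for every admissible $\Theta$. We ask two questions.

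- Which part of $\mathcal R_F^x$ can a dissipation inequality certify?
- Can every compact subset of that part be certified by LMIs?

## 3 Event-Triggered Neural Control Policy

### 3.1 Event-Triggered Scheme

The trigger is that of Ma et al. (2025). Fix an integer $\vartheta\ge1$, numbers $\epsilon_1,\epsilon_2\in[0,1]$, matrices $\Xi_1,\Xi_2\succ0$, and $\mu,g>0$ with $1-\mu-g^{-1}\ge0$. Put

$$\beta(x,v)=\epsilon_1\|x\|_{\Xi_1}^2+\epsilon_2\|v\|_{\Xi_1}^2-\|x-v\|_{\Xi_2}^2.\tag{6}$$

Let $\hat x$ be the stored sample. At each multiple of $\vartheta$, the state is transmitted if $\alpha+g\beta(x,\hat x)<0$. The trigger variable $\alpha\ge0$ is then replaced by $(1-\mu)\alpha+\beta(x,v)$, where $v$ is the sample stored after the decision. We exclude $\mu=0$ because $\alpha$ then stays constant when the plant is at rest.

Write $\alpha=a^2$. The loop state is $z=\mathrm{Col}(\eta,\hat x,a)\in\mathbb R^{\bar n}$, where $\bar n=2n+\psi+1$. The *phase* $\tau$ is time modulo $\vartheta$. There are three modes $\sigma$.

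| mode | phase | domain $\mathcal D_\sigma$ | $v$ | $a'$ |
|---|---|---|---|---|
| send | $\tau=0$ | $a^2+g\beta(x,\hat x)\le0$ | $x$ | $\sqrt{(1-\mu)a^2+\beta(x,x)}$ |
| hold | $\tau=0$ | $a^2+g\beta(x,\hat x)\ge0$ | $\hat x$ | $\sqrt{(1-\mu)a^2+\beta(x,\hat x)}$ |
| wait | $\tau\ne0$ | $\mathbb R^{\bar n}$ | $\hat x$ | $a$ |

The domains are closed cones, and the radicands are nonnegative on them. Both decisions are allowed at a tie; see Remark 1.

Let $\Psi_\sigma(z)=\mathrm{Col}(\pi(v),a')$. For a free vector $p=\mathrm{Col}(u,a')$, define a linear map and a quadratic form by

$$F_\sigma(z,p,\omega)=\mathrm{Col}(A\eta+B_uu+B_\omega\omega,\ v,\ a'),\qquad Q(z,p,\omega)=\|C_\eta\eta+D_uu+D_\omega\omega\|_M^2.$$

A *step* at phase $\tau$ is a triple $(\sigma,z,\omega)$ in which $\sigma$ belongs to that phase and $z\in\mathcal D_\sigma$. Its successor, supply and energy are

$$f=F_\sigma(z,\Psi_\sigma(z),\omega),\qquad q=Q(z,\Psi_\sigma(z),\omega),\qquad \ell=|z|^2+|\omega|^2.\tag{7}$$

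If (4) holds, there are $c_1,c_2>0$ such that every step satisfies

$$|f|^2+|q|\le c_1\ell,\qquad q\le c_1|z|^2-c_2|\omega|^2.\tag{8}$$

**Definition 2.** A *path* from $z_0$ at phase $\tau$ is a finite or infinite sequence of steps at phases $\tau,\tau+1,\dots$, with disturbances $d(k)\in\mathbb R^{\bar n}$ such that

$$z(0)=z_0+d(0),\qquad z(k+1)=f(k)+d(k+1).\tag{9}$$

A path with $T\ge0$ steps ends at $z(T)$. Put

$$S_k=\sum_{j<k}q(j),\qquad E_k=\sum_{j<k}\ell(j),\qquad J_k=\sum_{j\le k}|d(j)|^2,$$

and omit the index for the totals. For $s,\delta\ge0$, the path is a *$\delta$-solution from $(\tau,z_0,s)$* if $J\le\delta$ and the *credit* $s(k)=s+\delta+S_k$ is nonnegative at all times.

An initial credit models energy stored in $\Theta$, as in Petersen et al. (2000).

**Definition 3.** The loop has *finite local gain* if there are $\delta_0,C_0>0$ such that, for all $\delta\le\delta_0$, every infinite $\delta$-solution from $(0,0,0)$ has $E\le C_0\delta$.

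The *persistent RoA* $\mathcal R$ consists of those $z_0$ for which there is $\delta>0$ such that $z(k)\to0$ along every infinite $\delta$-solution from $(0,z_0,0)$. We put $\mathcal R^x=\{x_0:\mathrm{Col}(x_0,0,x_0,0)\in\mathcal R\}$.

Every response to an admissible $\Theta$ is a $0$-solution. Hence $\mathcal R^x\subseteq\mathcal R_F^x$ when $\alpha(0)=0$.

**Remark 1.** Suppose $\beta$ takes a negative value, since otherwise the trigger never fires. Then allowing transmission at ties does not change Definition 3. Indeed, every zero of a quadratic form with a negative direction is a limit of points where the form is negative. So each tied state at which a path transmits can be moved into the strict region. By continuity, sufficiently small moves increase $J$ and the required credit by arbitrarily little in total.

**Remark 2.** Suppose that (4) holds, $G_\Gamma=0$, and $M$ has exactly $w$ negative eigenvalues. Then every infinite $0$-solution with zero initial credit and $\xi(0)=0$ is generated by a causal operator satisfying (2). The operator replays $\omega$ while its input agrees with the recorded $\nu$, and afterwards maximizes $\|r\|_M^2$. The maximizing $r$ is $M$-orthogonal to the range of $D_\omega$, which is a maximal negative subspace, so $\|r\|_M^2\ge0$. This operator is bounded whenever (2) enforces a finite gain, for instance when the filter is static.

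### 3.2 Convex Relaxation of Deep Neural Network

Fix a *level* $N\ge2$. Choose finitely many centres $o_i$ in the shell $1/N\le|z|\le N$ such that the balls $\mathcal B_i=\{z:|z-o_i|\le|o_i|/N\}$ cover the shell. Choose a second finite family of centres on the sphere $|z|=1/N$ whose balls cover that sphere.

Put $I_i=\{1\}$ for the first family (*ball cells*) and $I_i=[0,1]$ for the second (*cone cells*). Add an *exterior cell* $i=\infty$ with $I_\infty=\{1\}$. Define

$$h_i(t,z)=N^{-2}|o_i|^2t^2-|z-to_i|^2,\qquad h_\infty(t,z)=|z|^2-N^2t^2.$$

The pair $(i,t)$ *represents* $z$ if $t\in I_i$ and $h_i(t,z)\ge0$. Every $z$ has a representation, and every representation satisfies $t\le2N|z|$.

A mode $\sigma$ is *listed* for $i\ne\infty$ if $\mathcal B_i$ meets $\mathcal D_\sigma$. In that case fix a point $y_{i\sigma}$ in the intersection. Let $H$ bound the spectral norms of the two quadratic forms under the roots in the table. Put

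$$\kappa_N=\frac{2(L+1)}N+4\varpi(2/N)+\sqrt{8H/N}.$$

Then $\kappa_N\ge1/N$ and $\kappa_N\to0$. Any upper bound for $\varpi$ that tends to zero may be used here.

**Lemma 1.** If $\sigma$ is listed for $i$, the pair $(i,t)$ represents $z\in\mathcal D_\sigma$, and $p=\Psi_\sigma(z)$, then

$$e_{i\sigma}(t,p):=\kappa_N^2|o_i|^2t^2-|p-t\Psi_\sigma(y_{i\sigma})|^2\ge0.\tag{10}$$

**Proof.** Let $y=y_{i\sigma}$. We have $|z-ty|\le2t|o_i|/N$ and $|z|,|ty|\le2t|o_i|$. Hence $|\pi(v(z))-\pi(tv(y))|\le2Lt|o_i|/N$.

The difference $\pi(tv(y))-t\pi(v(y))$ vanishes for a ball cell. For a cone cell, comparing both terms with $t\pi_0(v(y))$ bounds its norm by $4t|o_i|\varpi(2/N)$.

The component $a'$ is homogeneous of degree one. Its error is at most $2t|o_i|/N$ in the wait mode. In the other modes it is at most $(H|z-ty||z+ty|)^{1/2}\le t|o_i|\sqrt{8H/N}$. ∎

The scales $t,t^+$ of two cells $i,j$ are linked by the quadratic form

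$$\chi_{ij}(t,t^+)=\begin{cases}tt^+,& I_i=I_j=[0,1],\\ t(t^+-t),& I_i=[0,1],\ I_j=\{1\},\\ t^+(t-t^+),& I_i=\{1\},\ I_j=[0,1],\\ -(t-t^+)^2,& I_i=I_j=\{1\}.\end{cases}$$

In each case, $\{\chi_{ij}\ge0\}$ is the closure of the set of real multiples of points of $I_i\times I_j$.

### 3.3 Closed-Loop Stability Analysis

We need three further lemmas. The first is a continuity estimate.

**Lemma 2.** Let $U$ be continuous. Suppose that $U$ is homogeneous of degree two, or that it is so near the origin and is constant outside a bounded set. Then for each $\varepsilon>0$ there is $C$ such that

$$|U(y')-U(y)|\le\varepsilon|y|^2+C|y'-y|^2\qquad\text{for all }y,y'.\tag{11}$$

**Proof.** There is $\theta>0$ such that $|y'-y|\le\theta|y|$ implies $|U(y')-U(y)|\le\varepsilon|y|^2$. Where $U$ is homogeneous, this follows by scaling from uniform continuity near a sphere. Elsewhere it follows from uniform continuity and constancy at infinity. If $|y'-y|>\theta|y|$, use $|U(\cdot)|\le C|\cdot|^2$. ∎

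The second lemma produces a local storage function. It uses the device of repeating a trajectory, which comes from Megretski and Treil (1993).

**Lemma 3.** Suppose that (4) holds and the local gain is finite. Then there are continuous functions $V^0_\tau$, homogeneous of degree two, and constants $r_0,\varepsilon_0,\Lambda_0>0$ such that

$$V^0_{\tau+1}(f+d)-V^0_\tau(z)+q\le-\varepsilon_0\ell+\Lambda_0|d|^2\tag{12}$$

for every $d$ and every step at phase $\tau$ with $|z|\le r_0$. No bound on $\omega$ is required.

**Proof.** Call the loop with $\pi_0$ in place of $\pi$ the *tangent loop*. Take a finite tangent path from $0$ that ends at $0$. Pad it at both ends with steps $z=0$, $\omega=0$, so that it begins and ends at rest at phase $0$. This leaves $S,E,J$ unchanged.

Repeat the path $j$ times and then stay at rest. All partial sums of the supply are at least $-j[-S]_+-B$, where $B>0$ does not depend on $j$. Multiply the states and inputs by $\theta\downarrow0$. By (5), the result is an infinite $\delta$-solution of the true loop from the origin, with

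$$\delta=\theta^2\big(jJ+j[-S]_++B\big)+o(\theta^2).$$

Apply the gain bound, let $\theta\to0$, and then let $j\to\infty$. This gives $E\le C_0(J+[-S]_+)$.

If $S\le0$, it follows that $S+E/C_0\le J$. If $S>0$, then $E\le C_0J$ and $S\le c_1E$, because (8) passes to the tangent loop by scaling. With $2\varepsilon_0=1/C_0$ and $\Lambda=1+c_1C_0$, both cases give

$$S+2\varepsilon_0E\le\Lambda J.\tag{13}$$

Define $V^0_\tau(z)$ as the supremum of $S+2\varepsilon_0E-2\Lambda J$ over finite tangent paths from $z$ at phase $\tau$ that end at $0$. The path with no steps gives $V^0_\tau(z)\ge-2\Lambda|z|^2$. Any path from $z$ is also a path from $0$, with disturbance energy at most $2J+2|z|^2$. So (13) gives $V^0_\tau(z)\le2\Lambda|z|^2$.

For fixed $z(0),z(1),\dots$, the objective depends on $z$ only through $-2\Lambda|z(0)-z|^2$. Thus $V^0_\tau+2\Lambda|\cdot|^2$ is a finite-valued supremum of affine functions, and is therefore continuous. Scaling paths gives homogeneity.

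Prefixing one step to a path gives $V^0_{\tau+1}(f)-V^0_\tau(z)+q\le-2\varepsilon_0\ell$ for tangent steps. For $|z|\le r_0$, the true and tangent values of $\Psi_\sigma(z)$ differ by at most $\varpi(r_0)|z|$. Apply Lemma 2 to $V^0_{\tau+1}$ and $Q$, and then take $r_0$ small. This yields (12). ∎

The third lemma turns convergence of each solution into a uniform energy bound. Call $y=(\tau,z,s)$ *tame* if, for some $\delta>0$, the finite $\delta$-solutions from $y$ have uniformly bounded $E$. Otherwise call $y$ *wild*. A small change of the initial point can be absorbed into $d(0)$ and the credit, which gives the following fact.

**(W)** If $y_j\to y$, $\delta_j\to0$, and there are finite $\delta_j$-solutions from $y_j$ whose energies tend to infinity, then $y$ is wild.

In particular, the wild set is closed. A compact set of tame points has a common $\delta$ and a common energy bound.

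**Lemma 4.** Suppose that (4) holds and the local gain is finite. Then $y$ is tame if and only if, for some $\delta>0$, every infinite $\delta$-solution from $y$ has $z(k)\to0$.

**Proof.** Bounded energy implies convergence. For the converse, let $y$ be wild. Take finite $\delta_j$-solutions from $y$ with $\delta_j\to0$ and energies tending to infinity. By (8),

$$0\le s(k+1)\le s(k)+c_1|z(k)|^2-c_2|\omega(k)|^2.$$

So a bound on $(z(k),s(k))$ gives bounds on $\omega(k)$, $z(k+1)$ and $s(k+1)$. In particular, $(z(1),s(1))$ is bounded uniformly in $j$.

If $|z(1)|,\dots,|z(k)|\le r_0$, summing (12) bounds $s(k)$ and $E_k$ uniformly in $j$ and $k$. Hence, for large $j$, there is a first time $k_j\ge1$ with $|z(k_j)|>r_0$. The state, credit and accumulated energy at that time are uniformly bounded.

Along a subsequence, the triples at time $k_j$ converge to some $y'=(\tau',z',s')$ with $|z'|\ge r_0$. The remaining energies tend to infinity, so $y'$ is wild by (W). Cut the solutions at time $k_j$, and adjust the last disturbance and the initial credit slightly. For every $\delta>0$, this gives a $\delta$-solution from $y$ with at least one step that ends at $z'$, at phase $\tau'$, with credit at least $s'$.

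Iterate this construction with tolerances $2^{-j-1}\delta$, $j\ge1$, and concatenate the pieces. Merging two disturbances at each junction at most doubles $J$. The extra credits sum to $\delta/2$. The result is an infinite $\delta$-solution from $y$ with $|z(k)|\ge r_0$ infinitely often. ∎

We can now state the LMIs. A *node* is a pair $(\tau,i)$ of a phase and a cell. Put $\zeta=\mathrm{Col}(t,z,p,\omega,t^+)$ and $z^+=F_\sigma(z,p,\omega)$.

**Definition 4.** A *certificate of level $N$* consists of a number $c>0$, a set of *active* nodes, and quadratic forms $V_{\tau,i}(t,z)$, subject to two requirements.

1. All cone nodes are active, no exterior node is active, and $V_{\tau,i}=ct^2$ at each inactive node.
2. For each active $(\tau,i)$, each mode $\sigma$ of phase $\tau$ listed for $i$, and each cell $j$, there are $\lambda_1,\dots,\lambda_4\ge0$ such that, as a quadratic form in $\zeta$,

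$$\begin{aligned}&V_{\tau+1,j}(t^+,z^+)-V_{\tau,i}(t,z)+Q(z,p,\omega)\\&\quad+\lambda_1h_i(t,z)+\lambda_2e_{i\sigma}(t,p)+\lambda_3h_j(t^+,z^+)+\lambda_4\chi_{ij}(t,t^+)\prec0.\end{aligned}\tag{14}$$

Let $\bar V_\tau(z)$ be the maximum of $V_{\tau,i}(t,z)$ over all representations of $z$. The *certified set* is $\{z:\bar V_0(z)<c\}$.

For a given active set, (14) is a finite system of LMIs in $c$, the forms and the multipliers. Remark 3 explains how to find the active set.

**Theorem 1.** Consider the loop of Subsection 3.1 under Assumption 1, and let $K\subset\mathbb R^{\bar n}$ be nonempty and compact. The following statements are equivalent.

(i) The IQC is regular, the local gain is finite, and $K\subset\mathcal R$.

(ii) There are $c,\varepsilon>0$ and continuous functions $V_\tau$, homogeneous of degree two near the origin and equal to $c$ outside a bounded set, such that $V_0<c$ on $K$ and

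$$V_{\tau+1}(f)-V_\tau(z)+q\le-\varepsilon\ell\quad\text{for every step at phase }\tau\text{ with }V_\tau(z)<c.\tag{15}$$

(iii) For every sufficiently large $N$, some certificate of level $N$ has $K$ in its certified set.

(iv) For some $N$, some certificate of level $N$ has $K$ in its certified set.

**Proof.**

**(i) ⇒ (ii).** Finite local gain gives $0\in\mathcal R$, so we may assume $0\in K$. By Lemma 4 and (W), there are $\delta\in(0,1]$ and $\bar E$ such that every finite $\delta$-solution from $\{0\}\times K\times\{0\}$ has $E\le\bar E$.

*Step 1: enlarging the uncertainty.* Let $0<\varepsilon\le\min(1,c_2/2,\varepsilon_0)$ and $\Lambda\ge1$. Call a finite path from $K$ at phase $0$ *affordable* if, at all times,

$$\tilde s(k):=\delta/2+S_k+\varepsilon E_k-\Lambda J_k\ge0.$$

By (8), such a path satisfies

$$\tilde s(k)+\Lambda J_k\le1+(c_1+1)E_k.\tag{16}$$

Suppose that an affordable path with $T+1$ steps has $E_T\le\bar E$. Then (16) and (8) bound $\tilde s(T)$, $d(T)$ and $z(T)$. The inequality

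$$0\le\tilde s(T+1)\le\tilde s(T)+(c_1+1)|z(T)|^2-\tfrac{c_2}2|\omega(T)|^2$$

then bounds $\omega(T)$. Thus $E_{T+1}\le\bar E'$, where $\bar E'$ does not depend on $T$, $\varepsilon$ or $\Lambda$.

Now fix $\varepsilon$ and $\Lambda$ so that $\varepsilon\bar E'\le\delta/2$ and $\Lambda\delta\ge1+(c_1+1)\bar E'$. The same path then has $J\le\delta$ and $\delta+S_k\ge\tilde s(k)\ge0$. It is a $\delta$-solution, so in fact $E_{T+1}\le\bar E$.

By induction, all affordable paths have $E\le\bar E$. Their endpoints and their final values of $\tilde s$ are therefore bounded.

*Step 2: a regional storage function.* This step adapts the required supply of Willems (1972). Let $b_\tau(z)$ be the supremum of the final value of $\tilde s$ over affordable paths that end at $z$ at phase $\tau$. Put $b_\tau(z)=0$ if there is no such path. The function $b_\tau$ is bounded and has bounded support, and $b_0\ge\delta/2$ on $K$.

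The last disturbance of a path is free. Hence

$$b_\tau(z)=\max\Big\{0,\ \sup_{(y,\gamma)}\big(\gamma-\Lambda|z-y|^2\big)\Big\},$$

where $(y,\gamma)$ ranges over the states and values of $\tilde s$ just before the last disturbance. So $b_\tau+\Lambda|\cdot|^2$ is finite and convex, and $b_\tau$ is continuous.

If $b_\tau(z)>0$, every step from $z$ satisfies $b_{\tau+1}(f)\ge b_\tau(z)+q+\varepsilon\ell$. When the right side is positive, this follows by appending the step to nearly optimal paths. Otherwise it follows from $b_{\tau+1}\ge0$.

Steps at rest give $0<b_0(0)\le b_1(0)\le\dots\le b_0(0)$. Denote the common value by $\bar c\ge\delta/2$, and put $U_\tau=\bar c-b_\tau$. Then $U_\tau(0)=0$ and

$$U_{\tau+1}(f)-U_\tau(z)+q\le-\varepsilon\ell\qquad\text{whenever }U_\tau(z)<\bar c.\tag{17}$$

*Step 3: gluing.* Choose $\gamma>0$ with $4\gamma<\min(\delta,\varepsilon r_0^2)$. Put $c=\bar c-\gamma$ and

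$$\tilde V_\tau=\mathrm{median}\{U_\tau-\gamma,\ V^0_\tau,\ U_\tau+\gamma\},\qquad V_\tau=\min(\tilde V_\tau,c).$$

Then $V_\tau$ is continuous, equals $V^0_\tau$ near the origin, and equals $c$ outside a bounded set. On $K$ we have $V_0\le\bar c-\delta/2+\gamma<c$.

Let $V_\tau(z)<c$. Then $U_\tau(z)<\bar c$, so (17) applies. If $|z|\le r_0$, all three functions inside the median satisfy the inequality in (17), by (12). The median is monotone and commutes with adding a constant, so it satisfies that inequality too.

If $|z|>r_0$, replacing $U$ by $\tilde V$ in (17) costs at most $2\gamma\le\varepsilon\ell/2$. Since $V_{\tau+1}\le\tilde V_{\tau+1}$, both cases give (15) with $\varepsilon/2$.

**(ii) ⇒ (iii).** Put $z=0$ in (15) and let $|\omega|\to\infty$. As the $V_\tau$ are bounded, this gives (4).

Choose $c'>0$ with $\max_KV_0<c'<c$. The certificate will have threshold $c'$. Declare a node $(\tau,i)$, $i\ne\infty$, active if $V_\tau(o_i)<c'$, and then put $V_{\tau,i}=V_\tau(o_i)t^2$. At all other nodes put $V_{\tau,i}=c't^2$.

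The active centres are bounded independently of $N$. For large $N$, uniform continuity and local homogeneity give the following facts.

- All cone nodes are active.
- Every cell representing a point of $K$ is active at phase $0$, so $\bar V_0<c'$ on $K$.
- For $i\ne\infty$ and $t\in I_i$, we have $V_{\tau,i}(t,z)\le V_\tau(to_i)$, with equality at active nodes.
- At active nodes, $V_\tau(ty_{i\sigma})<c$ for all $t\in I_i$.

It remains to verify (14). Fix $\tau,i,\sigma,j$, and let $G$ denote the sum of the first three terms of (14). Take any $\zeta$ with $(t,t^+)\in I_i\times I_j$. The constants below do not depend on $N$ or on these choices.

*Case $j\ne\infty$.* Put

$$\varrho^2=|z-to_i|^2+|p-t\Psi_\sigma(y_{i\sigma})|^2+|z^+-t^+o_j|^2,\qquad b^2=|to_i|^2+|\omega|^2.$$

Consider the true step $(\sigma,\tilde z,\omega)$ with $\tilde z=ty_{i\sigma}$, successor $\tilde f$ and energy $\tilde\ell$. It satisfies (15), and $b^2/4\le\tilde\ell\le4b^2$. By Lemma 1 and the linearity of $F_\sigma$,

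$$|to_i-\tilde z|+|z-\tilde z|+|p-\Psi_\sigma(\tilde z)|+|t^+o_j-\tilde f|\le C(\varrho+\kappa_Nb).$$

Apply Lemma 2 to $V_\tau$ at $\tilde z$, to $V_{\tau+1}$ at $\tilde f$, and to $Q$ at $(\tilde z,\Psi_\sigma(\tilde z),\omega)$. Then (15) gives

$$G\le-\tfrac\varepsilon2\tilde\ell+C(\varrho^2+\kappa_N^2b^2).$$

Also $\bar b^2:=b^2+|t^+o_j|^2\le C(b^2+\varrho^2)$. So there are constants $\varepsilon',\lambda>0$ such that $G\le-2\varepsilon'\bar b^2+\lambda\varrho^2$ for large $N$.

We have $h_i+e_{i\sigma}+h_j\le2\kappa_N^2\bar b^2-\varrho^2$. Hence, for large $N$,

$$G+(\lambda+1)(h_i+e_{i\sigma}+h_j)\le-\varepsilon'\bar b^2-\varrho^2.\tag{18}$$

*Case $j=\infty$.* Omit the last term from $\varrho^2$. By (4), there are $\lambda_3,\varepsilon'>0$ such that

$$Q+\lambda_3|z^+|^2\le-\varepsilon'|\omega|^2+C(|z|^2+|p|^2).$$

Since $0\le t\le t^+=1$ and $o_i$ is bounded, there is a constant $\lambda$ with $G+\lambda_3|z^+|^2\le-\varepsilon'|\omega|^2+\lambda(1+\varrho^2)$. Moreover $h_i+e_{i\sigma}\le C-\varrho^2$. For large $N$, the term $-\lambda_3N^2$ in $\lambda_3h_\infty$ dominates the constants, so

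$$G+(\lambda+1)(h_i+e_{i\sigma})+\lambda_3h_\infty\le-\varepsilon'|\omega|^2-\varrho^2-(t^+)^2.\tag{19}$$

*Both cases.* The two sides of (18) and of (19) are quadratic forms in $\zeta$. By scaling and continuity, these inequalities hold whenever $\chi_{ij}\ge0$. On that set their right sides are negative for $\zeta\ne0$; for (19), use $|t|\le|t^+|$.

We now use the strict S-lemma. If a quadratic form $F$ is negative at every $\zeta\ne0$ where a quadratic form $\chi$ is nonnegative, then $F+\lambda_4\chi\prec0$ for some $\lambda_4\ge0$. When $\chi\le0$ everywhere, this is Finsler's lemma; see Pólik and Terlaky (2007) for both. This proves (14).

**(iii) ⇒ (iv)** is immediate.

**(iv) ⇒ (i).** The functions $\bar V_\tau$ are bounded and upper semicontinuous. Since $t\le2N|z|$ in every representation, they satisfy $|\bar V_\tau(z)|\le C|z|^2$.

The inequalities (14) are strict and finite in number. So there are $\varepsilon,\Lambda>0$ such that, after $z^+$ is replaced by $z^++d$, each left side is at most $-\varepsilon|\zeta|^2+\Lambda|d|^2$.

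Take a step with $\bar V_\tau(z)<c$ and any $d$. Choose maximizing representations $(i,t)$ of $z$ and $(j,t^+)$ of $f+d$. The node $(\tau,i)$ is active, since an inactive node would give the value $c$.

If $z\ne0$, then $z/t\in\mathcal B_i\cap\mathcal D_\sigma$, so $\sigma$ is listed for $i$. If $z=0$, all modes give the same step, and we choose a listed one. The four constraint terms in the shifted form (14) are nonnegative, with Lemma 1 covering $e_{i\sigma}$. Hence

$$\bar V_{\tau+1}(f+d)-\bar V_\tau(z)+q\le-\varepsilon\ell+\Lambda|d|^2.\tag{20}$$

Putting $z=d=0$ and letting $|\omega|\to\infty$ gives (4).

Now let $\bar V_0(z_0)<c$, and consider an infinite $\delta$-solution from $(0,z_0,0)$. By upper semicontinuity, $\bar V_0(z(0))+(1+\Lambda)\delta<c$ if $\delta$ is small. Since $s(k)\ge0$, induction with (20) gives

$$\bar V_k(z(k))+s(k)+\varepsilon E_k\le\bar V_0(z(0))+(1+\Lambda)\delta<c\qquad\text{for all }k.$$

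As the $\bar V_\tau$ are bounded, $E$ is finite and $z(k)\to0$. So the certified set lies in $\mathcal R$. For $z_0=0$, letting $k\to\infty$ gives $\varepsilon E\le(C+1+\Lambda)\delta$, which is the finite local gain. ∎

**Corollary 1.** Suppose that Assumption 1 and (4) hold and the local gain is finite.

(a) Let $\mathcal E_N$ be the set of $x_0$ for which $\mathrm{Col}(x_0,0,x_0,0)$ is certified by some certificate of level $N$. Then $\mathcal R^x$ is open and $\mathcal E_N\subseteq\mathcal R^x$. Every compact subset of $\mathcal R^x$ lies in $\mathcal E_N$ for all large $N$. In particular, $\mathrm{vol}\,\mathcal E_N\to\mathrm{vol}\,\mathcal R^x$.

(b) There is $s_*\in(0,\infty]$ with the following property. A point $z_0$ lies in $\mathcal R$ if and only if every infinite $0$-solution from $(0,z_0,0)$ satisfies $z(k)\to0$ and $\sum_{k\ge0}\|r(k)\|_M^2<s_*$. Without an uncertainty channel, $\mathcal R$ is thus the ordinary RoA with ties resolved arbitrarily.

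(c) For fixed $K$, statement (i) of Theorem 1 remains true under small changes of $(\epsilon_1,\epsilon_2,\Xi_1,\Xi_2)$. So, if some choice of these parameters satisfies (i), a rational choice has a certificate.

**Proof.** (a) This follows from Theorem 1 and the openness of certified sets.

(b) The set of $s$ for which $(0,0,s)$ is tame contains $0$, is open in $[0,\infty)$, and is closed under decreasing $s$. Write it as $[0,s_*)$. Along a convergent $0$-solution, (12) shows that $V^0+s$ is eventually nonincreasing. So the credit has a finite limit $s_\infty$, which is the sum in the statement.

Let $z_0\in\mathcal R$. Then all infinite $0$-solutions from $z_0$ converge. Suppose one has $s_\infty\ge s_*$. Follow it for a long time, move to the origin with a small disturbance, and continue from the wild point $(0,0,s_\infty)$. This shows that $(0,z_0,0)$ is wild, contrary to Lemma 4.

Conversely, let $z_0\notin\mathcal R$, so that $(0,z_0,0)$ is wild. Every wild point has a wild undisturbed successor. To see this, take the solutions in the proof of Lemma 4, pass to a subsequence with a fixed first mode and convergent $\omega(0)$, and use (W). A similar successor argument appears in Serry et al. (2026, Theorem 10). We obtain an infinite $0$-solution made of wild points. If it converges, then $(0,0,s_\infty)$ is wild by closedness, so $s_\infty\ge s_*$.

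(c) Take $V$ from (ii) and $c'$ as in the proof of (iii). Mark the objects of the changed loop with a hat. By homogeneity and compactness of the unit sphere, each $z\in\hat{\mathcal D}_\sigma$ has a neighbour $\tilde z\in\mathcal D_\sigma$ with

$$|z-\tilde z|+|\hat\Psi_\sigma(z)-\Psi_\sigma(\tilde z)|\le o(1)|z|$$

as the change tends to zero. For small changes, $V_\tau(z)<c'$ implies $V_\tau(\tilde z)<c$. By Lemma 2, the functions $\min(V_\tau,c')$ satisfy (ii) for the changed loop with $\varepsilon/2$. ∎

**Remark 3.** The active set can be found without searching over subsets. Fix $c$ and use forms $V_{\tau,i}=v_{\tau,i}t^2$ with $v_{\tau,i}\le c$. Require $v_{0,i}<c$ for the cells representing points of $K$. Start with those nodes and the cone nodes active, and impose (14) at the active nodes.

The componentwise maximum of two solutions $v$ is again a solution: in each LMI, use the multipliers of the solution with the larger $v_{\tau+1,j}$. If some inactive node has $v<c$ in every solution, activate it. Stop with failure if that node is exterior or the system is infeasible. If there is no such node, a maximum of finitely many solutions is a certificate.

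For large $N$ and threshold $c'$, every node activated in this way is active in the certificate built in the proof, so the procedure succeeds. The number of semidefinite programs solved is at most quadratic in the number of nodes. The admissible $c'$ fill an interval, so rational thresholds suffice.

**Remark 4.** Each LMI has order $\bar n+m+w+3$. The network enters only through its values at the points $y_{i\sigma}$, the constant $L$, and $\varpi$. For fixed $\bar n$, one needs $O(N^{\bar n}\log N)$ cells, so the cost is exponential in the state dimension. Any further quadratic constraint on $(t,z,p)$ that is valid in the setting of Lemma 1 may be added to (14) with its own multiplier.

Piecewise quadratic functions (Johansson & Rantzer, 1998; Heemels, Donkers, & Teel, 2013) and completeness through mesh refinement (Giesl & Hafstein, 2014) are established ideas. The main new step is (i) ⇒ (ii), which needs neither a uniform rate of convergence nor continuity of the closed loop.

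## 4 Comparison with the Looped-Function Criterion

Theorem 1 of Ma et al. (2025) asks for a matrix $P\succ0$ and further variables satisfying two families of LMIs. As printed, its matrices $R_9,R_{10}$ contain $L_6,L_7$ where the summation inequality in its proof requires $2L_6,2L_7$. We read them with this factor.

Let $\mathcal P$ be the projection of $\{\eta:\|\eta\|_P\le1\}$ onto the $x$-coordinates. The second family of LMIs ensures that the local sector bounds are valid for network inputs in $\mathcal P$. Summing the first family over one sampling interval, as in that proof, cancels the looped functions. Dropping the nonnegative sector term then gives $\varepsilon>0$ such that

$$\begin{aligned}&\|\eta(\vartheta)\|_P^2-\|\eta(0)\|_P^2+\sum_{k<\vartheta}\|r(k)\|_M^2+\vartheta\beta(x(0),v)\\&\qquad\le-\varepsilon\Big(|\eta(0)|^2+|v|^2+\sum_{k<\vartheta}|\omega(k)|^2\Big)\end{aligned}\tag{21}$$

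along (3), for all $\eta(0)$ and $\omega$, whenever $u\equiv\pi(v)$ with $v\in\mathcal P$. The resulting RoA estimate is $\{x:\|x\|_{P_1}\le1\}$, where $P_1$ is the upper left block of $P$.

We use only (21). The next theorem therefore applies equally to any other choice of looped functions that leads to (21).

**Theorem 2.** Consider the loop of Subsection 3.1 under Assumption 1, and suppose that (21) holds with $P\succ0$. Then statement (i) of Theorem 1 holds for

$$K=\{z:\hat x=x,\ \|\eta\|_P^2+\vartheta a^2\le1\}.$$

Consequently, for all large $N$, a certificate of level $N$ certifies an ellipsoid of initial plant states strictly larger than $\{x:\|x\|_{P_1}\le1\}$.

**Proof.** Taking only $\omega(\vartheta-1)$ nonzero in (21) gives (4).

Let $|\cdot|_*$ be the norm with unit ball $\mathcal P$, so that $|x|_*\le\|\eta\|_P$. Compare $v$ with $v/(1+2\gamma)$ and use that $\pi$ is Lipschitz. For some $\gamma>0$, this extends (21) to $|v|_*\le1+2\gamma$, with $\varepsilon/2$ in place of $\varepsilon$.

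Consider an infinite $\delta$-solution from $(0,z_0,0)$ with $z_0\in K$. Let $v_j$ be the network input at time $j\vartheta$, and put

$$W_j=\|\eta(j\vartheta)\|_P^2+\vartheta a(j\vartheta)^2+s(j\vartheta).$$

Suppose $|v_j|_*\le1+2\gamma$. In an undisturbed interval, (21) and $\mu>0$ make $W$ decrease by a fixed multiple of $|\eta(j\vartheta)|^2+|v_j|^2+a(j\vartheta)^2+\sum|\omega|^2$. Up to a constant, this quantity bounds the squared states later in the interval. Disturbances propagate through the Lipschitz wait steps. By Young's inequality, there is therefore $\varepsilon'>0$ with

$$W_{j+1}-W_j\le\sum_{k=j\vartheta}^{(j+1)\vartheta-1}\Big(C|d(k+1)|^2-\varepsilon'|z(k+1)|^2-\varepsilon'|\omega(k)|^2\Big).\tag{22}$$

We show by induction that $|v_j|_*\le1+2\gamma$ for all $j$, if $\delta$ is small. Assume this for all indices below $j$. Summing (22) gives, for $i\le j$,

$$W_i+\varepsilon'\sum_{k=1}^{i\vartheta}|z(k)|^2\le W_0+C\delta\le(1+\gamma)^2.$$

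So $|x(i\vartheta)|_*\le1+\gamma$ for $i\le j$. Also, the number of times $k\le j\vartheta$ with $|\hat x(k)|_*>1$ is at most a constant $T_0$ that does not depend on $j$ or $\delta$.

If the state is sent at time $j\vartheta$, the claim follows. Otherwise trace $v_j=\hat x(j\vartheta)$ backwards. Within $T_0+1$ steps one meets a transmitted state, the initial state, or a stored sample in $\mathcal P$. Hence

$$|v_j|_*\le1+\gamma+C\sqrt{(T_0+1)\delta}\le1+2\gamma.$$

Thus (22) holds for all $j$. It gives $E<\infty$, so $K\subset\mathcal R$. For $z_0=0$ we have $W_0\le C\delta$, and (22) gives $E\le C\delta$. The last assertion follows from Theorem 1, because $\mathcal R^x$ is open. ∎

## 5 Illustrative Examples

In all examples the filter is static, $q=\nu^2-\omega^2$, $\vartheta=1$ and $\Xi_1=\Xi_2=I$. Any admissible $\mu,g$ may be used. We write $e=x-v$, and a superscript $+$ denotes the successor.

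**Example 1 (from no estimate to the whole line).** Let

$$x^+=2x+u+\omega,\quad \nu=x/10,\quad \pi(v)=2[-v]_+-4[v]_+,\quad \epsilon_1=10^{-3},\quad \epsilon_2=0.$$

Take $v=x(0)>0$ small and $\omega=0$. Holding the input for $T\ge1$ steps gives $x(T)=(4-3\cdot2^T)x(0)$, so $|x(T)|\ge2|x(0)|$. Since $\beta(x,x)\ge0$, inequality (21) fails for every $P$, every choice of trigger parameters and every sampling interval.

On the other hand, $x^+=-2[x]_++y$, where $y=\pi(v)-\pi(x)+\omega$ and $y^2\le32e^2+2\omega^2$. Hence $(x^+)^2+8[x^+]_+^2\le8[x]_+^2+10y^2$. Put

$$V=\frac{x^2+8[x]_+^2}{40}+9a^2+\frac{\hat x^2}{1000}.$$

Using $v^2\le2x^2+2e^2$, we obtain

$$V^+-V+q\le-0.004x^2-0.001\hat x^2-9\mu a^2-0.5\,\omega^2.$$

So $\min(V,c)$ satisfies (15) for every $c>0$. Therefore $\mathcal R^x=\mathbb R$, and (14) certifies every bounded interval.

**Example 2 (every centred ellipsoid loses an infinite factor).** Let

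$$x^+=u+\omega,\quad \nu=u/2,\quad \pi(v)=b(2\tanh2v-\tanh v-\tanh3v),\quad \epsilon_1=\epsilon_2=0.$$

By strict concavity of $\tanh$ on $(0,\infty)$, we can choose $b>0$ with $\pi(1)=1$. Then $x\equiv1$ is a trajectory for $\Theta=0$ and any trigger. Every interval centred at the origin and contained in $\mathcal R_F^x$ thus has length at most $2$, whatever method produced it.

For $V=x^2/2+a^2+\hat x^2/16$, the bound $(u+\omega)^2\le3u^2+\frac32\omega^2$ gives

$$V^+-V+q\le\tfrac74u^2-\tfrac38x^2-\tfrac1{16}\hat x^2-\mu a^2-\tfrac14\omega^2.$$

Since $\pi'(0)=0$, the function $\min(V,c)$ satisfies (15) for small $c$. So the local gain is finite.

Now let $|x_0|$ be large and $\delta$ small. Since $\pi(v)\to0$ as $|v|\to\infty$, the values $u(0),\omega(0),x(1),a(1)$ are small along every $\delta$-solution. But $\hat x(1)$ is large, so the state is sent at time $1$. Then $z(2)$ and $s(2)$ are small, and finite local gain gives convergence.

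Thus $\mathcal R^x$ contains two half-lines, and (14) certifies compact sets of arbitrarily large measure. By Corollary 1(c), each of them is also certified for sufficiently small positive $\epsilon_1,\epsilon_2$.

**Example 3 (persistence cannot be dropped).** Let $x_1^+=\omega$, $x_2^+=u_1$, $\nu=u_2$ and $\epsilon_1=\epsilon_2=0$, with the ReLU network

$$u_1=[\min(2v_2,v_1)]_+,\qquad u_2=10\,[\min(v_2,-v_1)]_+.$$

For $\alpha(0)=0$ we always have $v=x$. The output $\nu$ is nonzero only if $x_1<0<x_2$, and after that $x_2$ remains zero. So $\nu$ is nonzero at most once, and (2) gives $\omega\in\ell_2$. Since $|x_2^+|\le|x_1|$, it follows that $\mathcal R_F^x=\mathbb R^2$.

From any $x_0$, the input $\omega=0$ brings $x$ to zero in two steps. For $b>0$, let a disturbance then place $x$ at $2^{-j}(2b,b)$, with $j$ arbitrarily large. The input $\omega=2x_1$ doubles the state until it reaches $(b,b/2)$. The input $\omega=-b$ next leads to $(-b,b)$, where $\nu=10b$, and $\omega=0$ returns the state to zero.

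This cycle spends at most $7b^2/3$ of credit and earns $100b^2$. It can be repeated with growing $b$, using arbitrarily small initial credit and disturbance energy. Hence $\mathcal R^x=\emptyset$, and no certificate exists. Plain convergence therefore cannot replace statement (i) in Theorem 1.

## 6 Conclusion

For event-triggered DNN control under one hard IQC and Assumption 1, we have characterized IQC regularity, finite local gain and persistent attraction of a compact set by a regional dissipation inequality, and equivalently by finitely many LMIs. The certified sets exhaust the persistent RoA and strictly enlarge the looped-function ellipsoid.

The number of LMIs grows exponentially with the state dimension. We give no a priori bound on the level and report no numerical experiments. Necessity is not claimed for smaller uncertainty classes, such as those given by several simultaneous IQCs or by a weight $\rho<1$.
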